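# The Price of an Unknown Kernel in Pairwise Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pairwise graphical models whose edges all use the same Mercer kernel as sufficient statistic, when that kernel is unknown. Suppose the graph has $p$ nodes, $k$ edges and bounded degree, the weights have order $\alpha$, and the kernel has total variation at most $L$. We prove that the minimax sample size for graph recovery has order $\alpha^{-2}(\ln p+L/k)$. A kernel with $k\ln p$ degrees of freedom is therefore statistically free.

The computational cost is different. For each $m\le k$ we give an estimator that runs in time $p^{O(m)}n^{O(1)}$ and needs $n=O(\alpha^{-2}(\ln p+L/m))$ samples. We prove that estimators of coordinate degree $m$ need order $\alpha^{-2}L/m$ samples. Under the noisy 3-XOR conjecture, there are models on perfect matchings for which $O(\ln p)$ samples suffice, while every polynomial-time estimator needs $p^{1/2-o(1)}$.

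## 1 Introduction

An undirected graphical model (UGM) describes a random vector $X=(X_1,\dots,X_p)$ by a graph $G=(V,E)$ whose missing edges are conditional independences. In Gaussian and Ising models, each edge contributes a multiple of $X_sX_t$ to the log-density. Yuan, Li and Zhang (2013) replaced this product by one nonlinear function $\phi$ common to all edges, typically a Mercer kernel:

$$\mathbb P(X)\propto\exp\Big\{\sum_{s\in V}f(X_s)+\sum_{(s,t)\in E}\theta_{st}\phi(X_s,X_t)\Big\}.\tag{1.1}$$

For known $\phi$, under tail and curvature conditions, they estimate $\theta$ with error $O(\sqrt{|E|\ln p/n})$. Each row is estimated with error $O(\sqrt{d\ln p/n})$, where $d$ is the degree. At bounded degree, $O(\alpha^{-2}\ln p)$ samples thus reveal all edges of weight at least $\alpha$. They conclude that the added flexibility is nearly free, both statistically and computationally. They tune $\phi$ by cross-validation and leave learning it from a richer class to future work.

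### 1.1 Motivation

We ask how far this conclusion extends when $\phi$ must be learned. Consider variables paired by an unknown perfect matching, each taking about $p$ possible values. An unknown balanced function $\varphi$ maps the values to $\pm1$, and $\phi(x,y)=\varphi(x)\varphi(y)$.

If $\varphi$ is known, thresholding correlations finds the matching from $O(\ln p)$ samples. If it is unknown, a typical variable never repeats a value in so small a sample, and a single pair shows no sign of dependence. Yet the whole data set has order $p\ln p$ entries, and $\varphi$ has only about $p$ bits. We show that the matching is still determined by the data, and that the obstacle to finding it is computational.

### 1.2 Our Contribution

We treat bounded-degree graphs with at least $k$ edges and weights of order $\alpha$, of either sign. The kernel ranges over normalized Mercer kernels whose sections have total variation at most $L$. No incoherence, curvature or mixing condition is imposed.

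1. **Minimax rate.** The sample size needed for exact recovery has order $\alpha^{-2}(\ln p+L/k)$ (Theorems 1 and 2). Positive semidefiniteness is essential: without it, order $\alpha^{-2}L/\sqrt k$ samples are necessary.
2. **Time against samples.** Time $p^{O(m)}n^{O(1)}$ suffices with $O(\alpha^{-2}(\ln p+L/m))$ samples (Theorem 1). With $o(\alpha^{-2}L/m)$ samples, estimators of coordinate degree $m$ are asymptotically no better than the empty graph (Theorem 3). No logarithmic factor is lost.
3. **An exponential gap.** Under the noisy 3-XOR conjecture, no polynomial-time estimator comes close to the minimax rate, even at degree one (Theorem 4).

For $L=p$, $k=p/2$ and constant $\alpha$, the results are as follows.

| Kernel | Estimators | Sample size |
|---|---|---|
| known | polynomial time | $\Theta(\ln p)$ |
| unknown | unrestricted | $\Theta(\ln p)$ |
| unknown | time $p^{O(m)}$ | $O(\ln p+p/m)$ |
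| unknown | coordinate degree $m$ | $\Omega(p/m)$ |
| unknown | polynomial time | at least $p^{1/2-o(1)}$, under the conjecture |

### 1.3 Related Work

Earlier methods for unknown potentials fit a separate expansion on each edge (Janofsky, 2015; Yuan et al., 2016; Shah, Shah and Wornell, 2021; Fan et al., 2026). On an alphabet of size $K$, with fixed width and edge strength, Wu, Sanghavi and Dimakis (2019) use $O(K^4\ln(pK))$ samples. These methods cover more general models, but their sample sizes grow with the complexity of one potential. For a shared Mercer kernel, Theorem 1 uses $O(\ln p)$ samples for all $K\le k\ln p$. Pooling across edges is known to help in structured Ising models, where the sufficient statistic is fixed (Chatterjee, 2007; Dagan et al., 2021).

Familiar computational barriers for UGMs involve hidden variables (Bogdanov, Mossel and Vadhan, 2008), high-order interactions (Klivans and Meka, 2017), or access to sufficient statistics only (Montanari, 2014; Bresler, Gamarnik and Shah, 2014). Our hard models have none of these features. The closest result we know is that of Lei, Zhang and Zhu (2023) on multi-layer block models, where unknown layer signs create a low-degree barrier. The signed weights in Theorems 2(b) and 4 play the same role. In Theorem 3 all weights are positive, and a larger gap arises from the unknown graph.

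Low-degree estimation bounds were introduced by Schramm and Wein (2022) and sharpened by Sohn and Wein (2025). We use coordinate degree as in Kunisky (2024). Our comparison of planted and null norms is related to the almost orthonormal bases of Carpentier et al. (2025). We obtain the linear dependence on the degree by conditioning on one side of the matching before applying hypercontractivity.

We also borrow the following ideas:

- pseudo-likelihood (Besag, 1975);
- partial enumeration of a support (Ding et al., 2024);
- Grothendieck's inequality for uniform convergence (Srebro and Shraibman, 2005);
- coloring for concentration (Janson, 2004);
- step approximation of matrices (Frieze and Kannan, 1999);
- search over separating sets (Bresler, Mossel and Sly, 2013);
- cycle expansions of second moments (Wu, Xu and Yu, 2023).

### 1.4 Notation and Outline

**Notation.**

- $N(s)$ is the neighborhood of node $s$.
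- $\mathbb E_n$ is the sample average, and $\mathbb E_s$ is expectation given all variables except $X_s$.
- $\operatorname{var}$ and $\operatorname{cov}$ refer to Lebesgue measure on $[0,1]$.
- $\|\psi\|$ is the $L_2([0,1]^2)$ norm of a kernel $\psi$.
- $\psi^\circ(x,y)=\psi(x,y)-\int\psi(x,y')dy'-\int\psi(x',y)dx'+\iint\psi$. Thus $\|\psi^\circ\|$ is the distance from $\psi$ to the additive functions $u(x)+u'(y)$.

**Outline.** §2 defines the model and §3 the estimator. §4 proves the minimax rate, §5 proves the computational bounds, and §6 concludes. The lemmas are proved in Appendix A.

## 2 Pairwise UGMs with an Unknown Kernel

We observe $n$ independent samples from

$$\mathbb P(X;\theta,\phi)\propto\exp\Big\{\sum_{(s,t)\in E}\theta_{st}\phi(X_s,X_t)\Big\},\qquad X\in[0,1]^p.\tag{2.1}$$

Both $\theta$ and $\phi$ are unknown. Fix $d\ge1$, $\kappa\ge1$ and $\gamma\in(0,1]$. Let $p\ge5$, $1\le k\le p/2$, $L\ge4$ and $0<\alpha\le1$.

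**Assumption 1.** The kernel $\phi$ is Borel and Mercer, meaning symmetric and positive semidefinite. It satisfies $|\phi|\le1$ and $\|\phi^\circ\|\ge\gamma$. Every section $\phi(\cdot,y)$ has total variation at most $L$.

**Assumption 2.** The graph has degree at most $d$ and at least $k$ edges. On every edge, $\alpha\le|\theta_{st}|\le\kappa\alpha$.

We call this class $\mathcal M(p,k,L,\alpha)$. Estimators may use its parameters. Positive constants $c,C$ depend only on $(d,\kappa,\gamma)$ and may change from line to line. Since $\alpha\le1$,

$$\text{the density of }X_s\text{ given any set of other variables lies in }[c,C].\tag{2.2}$$

**Remark 1.** Some lower bound on $\|\phi^\circ\|$ is needed, since an additive kernel creates no dependence. For scalar variables, a known term $f$ in (1.1) with $e^f$ integrable or summable is removed by the probability integral transform, randomized at atoms. This does not increase variation. Kernels on an alphabet of size $K$ thus have $L\le2K$. The heat kernel $e^{-(x-y)^2/\sigma^2}$ has sections of variation at most $2$ for every $\sigma$.

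## 3 Graph Estimation

The estimator has a parameter $m\in\{1,\dots,k\}$ that governs its running time. The graph has at least $2k/d$ non-isolated nodes. After replacing $m$ by $\lceil m/d\rceil$, we may assume it has at least $m$.

Let $\varepsilon>0$ be a small constant depending only on $(d,\kappa,\gamma)$. Until it is fixed in the proof of Theorem 1, only constants written $C_\varepsilon$ depend on it. We use two independent samples of size $n$, which costs a factor of two.

### 3.1 Learning the Kernel from $m$ Nodes

Divide $[0,1]$ into $J=\lceil L/\varepsilon^2\rceil$ equal cells. Let $\mathcal K$ be the set of Mercer kernels that are constant on products of cells and have diagonal at most $1$.

A *configuration* $(S,v)$ consists of a set $S$ of $m$ nodes and, for each $s\in S$, a vector $(v_{st})_{t\ne s}$. Each vector has entries in $\varepsilon\mathbb Z\cap[-\kappa,\kappa]$, at most $d$ of them nonzero. There are at most $p^{C_\varepsilon m}$ configurations. For $\psi\in\mathcal K$, define

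$$h_s(x)=\sum_{t\ne s}v_{st}\psi(x,X_t),\qquad \ell_s(h)=-\alpha h(X_s)+\ln\int_0^1e^{\alpha h(x)}dx,$$

$$\mathcal L_n(S,v,\psi)=\frac1m\sum_{s\in S}\mathbb E_n\ell_s(h_s).$$

Using the first sample, let $(\hat S,\hat v,\hat\psi)$ minimize $\mathcal L_n$ to within $\varepsilon\alpha^2$. For each configuration this is a convex program over $J\times J$ positive semidefinite matrices.

### 3.2 Quantization and Edge Selection

The step kernel $\hat\psi^\circ$ is the Gram kernel of centered vectors from a unit ball. Hence it is positive semidefinite, with diagonal at most $4$ and operator trace at most $1$. Write $\hat\psi^\circ=\sum_j\lambda_je_j\otimes e_j$ with decreasing $\lambda_j$ and orthonormal $e_j$. Put

$$z(x)=\big(\sqrt{\lambda_j}\,e_j(x)\big)_{j\le r},\qquad r=\lceil\varepsilon^{-2}\rceil.$$

Then $|z(x)|\le2$. Partition $\mathbb R^r$ into cubes of diameter $\varepsilon$, and let $Q(x)$ be the cube containing $z(x)$. The map $Q$ takes at most $C_\varepsilon$ values, however large $L$ is.

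Let $Y_s=Q(X_s)$. For a law $P$ of $Y$ and $U\subseteq V\setminus\{s,t\}$, set

$$T(s,t\mid U)=\sum_{y_s,y_t,y_U}\big|P(y_s,y_t,y_U)-P(y_s\mid y_U)P(y_t,y_U)\big|.$$

Let $\hat T$ be its value at the empirical law of the second sample. We put $(s,t)$ in $\hat E$ if

$$\min_{|U|\le2d}\ \max_{|W|\le2d}\ \hat T(s,t\mid U\cup W)>\varepsilon^{1/4}\alpha,\tag{3.1}$$

where $U,W\subseteq V\setminus\{s,t\}$.

## 4 Statistical Analysis

### 4.1 Analysis of the Estimator

The kernel may have far more degrees of freedom than there are samples. We therefore need concentration across nodes as well as across samples. The next lemma provides it without any decay of correlations.

**Lemma 1.** *Let $(Z_j)$ be at most $m$ functions of $X$ with $|Z_j|\le1$. Suppose $Z_j$ depends only on a set of at most $b$ nodes containing a node $t_j$, and $\mathbb E_{t_j}Z_j=0$. Suppose no node occurs more than $d$ times among the $t_j$. Then, for $u>0$,*

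$$\mathbb P\Big(\Big|\frac1m\sum_j\mathbb E_nZ_j\Big|>u\Big)\le2\exp\Big\{-\frac{nmu^2}{2(2bd+1)}\Big\}.$$

Write $w=\theta/\alpha$, $h_s^*(x)=\sum_tw_{st}\phi(x,X_t)$ and $\delta_s=h_s-h_s^*$. Let $S_+$ be the set of non-isolated nodes in $S$. Fix a neighbor $t(s)$ of every non-isolated node $s$. The next two lemmas assume

$$n\ge C_\varepsilon\,\alpha^{-2}(\ln p+L/m).\tag{4.1}$$

**Lemma 2.** *With probability at least $1-1/(3p)$, all configurations and all $\psi\in\mathcal K$ satisfy*

$$\Big|\frac1m\sum_{s\in S}\mathbb E_n(1-\mathbb E_s)\delta_s(X_s)\Big|\le\varepsilon\alpha,\qquad \Big|\frac1m\sum_{s\in S_+}\mathbb E_n(1-\mathbb E_{t(s)})\operatorname{var}(\delta_s)\Big|\le\varepsilon.$$

Let $\phi_Q$ be the conditional expectation of $\phi^\circ(x,y)$ given $(Q(x),Q(y))$, under Lebesgue measure. The learned quantizer retains almost all of the interaction.

**Lemma 3.** *For small enough $\varepsilon$, with probability at least $1-2/(3p)$, we have $\|\phi^\circ-\phi_Q\|\le C\sqrt\varepsilon$.*

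Quantization can destroy the Markov property. The last lemma shows that it is preserved to the accuracy we need. Put $N_{st}=(N(s)\cup N(t))\setminus\{s,t\}$.

**Lemma 4.** *The functional $T(s,t\mid U)$ is $4$-Lipschitz in the $\ell_1$ distance between laws of $(Y_s,Y_t,Y_U)$. Suppose $\varepsilon$ is small enough, $Q$ satisfies the conclusion of Lemma 3, and $U\supseteq N_{st}$. Then, under the true law,*

$$T(s,t\mid U)\le C\sqrt\varepsilon\,\alpha\ \text{ if }(s,t)\notin E,\qquad T(s,t\mid U)\ge c\alpha\ \text{ if }(s,t)\in E.$$

**Theorem 1.** *Let $1\le m\le k$ and $n\ge C\alpha^{-2}(\ln p+L/m)$. For every model in $\mathcal M(p,k,L,\alpha)$, we have $\hat E=E$ with probability at least $1-1/p$. The estimator uses at most $p^{Cm}n^C$ arithmetic operations.*

*Proof.* Condition on a first sample for which Lemma 3 holds. There are at most $p^C$ sets of at most $4d+2$ nodes, and $Y$ takes at most $C_\varepsilon$ values on each. By Hoeffding's inequality and (4.1), with probability at least $1-1/(3p)$, all the corresponding empirical laws have $\ell_1$ error at most $\sqrt\varepsilon\alpha$. Then $|\hat T-T|\le4\sqrt\varepsilon\alpha$ throughout (3.1).

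For a non-edge, choosing $U=N_{st}$ bounds the left side of (3.1) by $C\sqrt\varepsilon\alpha$. For an edge, choosing $W=N_{st}$ for each $U$ bounds it below by $(c-4\sqrt\varepsilon)\alpha$. Fix $\varepsilon$ so small that $\varepsilon^{1/4}\alpha$ lies strictly between these values. Then $\hat E=E$.

The first stage solves $p^{Cm}$ convex programs. By the ellipsoid method, each takes time polynomial in $n$, $m$, $J$ and $\ln(1/\alpha)$. Moreover $J\le Cnm$ and $\alpha^{-2}\le n$. The second stage takes polynomial time. ∎

**Remark 2.** If $\phi$ is known, we may skip §3.1 and take its cell average as $\hat\psi$. The same proof then gives recovery in polynomial time from $O(\alpha^{-2}\ln p)$ samples. The barriers below are therefore due to not knowing the kernel.

### 4.2 A Matching Lower Bound

Divide $[0,1]$ into $q=\lfloor L/4\rfloor\ge L/8$ equal blocks, and halve each block. Let $a(x)$ be the block containing $x$, and let $\xi(x)=\pm1$ indicate the half. For $g\in\{\pm1\}^q$, define

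$$\varphi_g(x)=g_{a(x)}\xi(x),\qquad\phi_g(x,y)=\varphi_g(x)\varphi_g(y).$$

This kernel satisfies Assumption 1, with $\phi_g^\circ=\phi_g$ and $\|\phi_g\|=1$. If $E$ is a matching and all weights equal $\alpha$, the density (2.1) is

$$\prod_{(s,t)\in E}\big(1+\tau\varphi_g(X_s)\varphi_g(X_t)\big),\qquad\tau=\tanh\alpha\le\alpha.\tag{4.2}$$

For comparison we also use the indefinite kernels $\phi_H(x,y)=H_{a(x)a(y)}\xi(x)\xi(y)$, where $H$ is a symmetric sign matrix. They satisfy all of Assumption 1 except possibly positive semidefiniteness. Let $\mathbb P_0$ be the uniform law of the $n\times p$ data array.

**Lemma 5.** *Fix a matching with $k$ edges. In each case below, the marginal law of the data is within total variation $1/4$ of $\mathbb P_0$.*

*(a) The weights equal $\alpha$, the kernel is $\phi_g$ with $g$ uniform, and $n\alpha^2\le q/(8k)$.*

*(b) The weights are independent and uniform on $\{\pm\alpha\}$, the kernel is $\phi_H$ with $H$ uniform, and $n\alpha^2\le q/\sqrt{8k}$.*

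**Theorem 2.** *(a) If $n\le\frac1{128}\alpha^{-2}(\ln p+L/k)$, every estimator fails to recover $E$ with probability at least $1/4$ on some model in $\mathcal M(p,k,L,\alpha)$. The model can be taken to be a matching with $k$ edges, all weights $\alpha$, and a rank-one kernel.*

*(b) If positive semidefiniteness is dropped from Assumption 1, every estimator fails with probability at least $1/4$ on some model whenever $n\le\frac1{128}\alpha^{-2}L/\sqrt k$.*

*Proof.* Suppose either condition of Lemma 5 holds, and take two edge-disjoint matchings with $k$ edges. Their mixture laws are within total variation $1/2$, so every test between them has average error at least $1/4$. This proves (b), and also (a) when $L/k\ge\ln p$.

In the remaining case, $n\alpha^2\le\frac18\ln(p-1)$. We use Fano's inequality, as in Santhanam and Wainwright (2012). Fix $g$ and a matching $E_2$ with $k$ edges that contains $(1,2)$. For $t\ge3$, obtain $E_t$ by exchanging the labels $2$ and $t$. These $p-1$ matchings are distinct and have equal partition functions.

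Under $E_t$, the mean of $\phi_g(X_s,X_u)$ is $\tau$ on edges and $0$ elsewhere. The divergence from $E_t$ to $E_2$ is therefore $\alpha\tau|E_t\setminus E_2|\le2\alpha^2$ per sample. The average error is at least

$$1-\frac{2n\alpha^2+\ln2}{\ln(p-1)}\ge\frac14.\qquad∎$$

**Corollary 1.** *The least sample size allowing recovery with probability $4/5$, uniformly over $\mathcal M(p,k,L,\alpha)$, has order $\alpha^{-2}(\ln p+L/k)$. It has the known-kernel order if and only if $L=O(k\ln p)$.*

**Remark 3.** The function $\exp\{-(\varphi_g(x)-\varphi_g(y))^2\}$ equals a constant plus $\frac12(1-e^{-4})\phi_g(x,y)$. The models (4.2) are thus heat-kernel models with an unknown scalar feature map.

## 5 Computational Analysis

In this section $p=2k$, and the nodes are $1,\dots,k$ and $1',\dots,k'$. A permutation $\pi$ defines the perfect matching $E_\pi=\{(s,\pi(s)')\}$.

### 5.1 Estimators of Low Coordinate Degree

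A statistic has *coordinate degree* at most $D$ if it is a finite sum of measurable functions, each depending on at most $D$ of the $np$ data entries. This includes all degree-$D$ polynomials in arbitrary fixed features of the entries.

Draw $\pi$ and $g$ independently and uniformly, and then draw $n$ samples from (4.2). Let $y\in\{\pm1\}^{nk}$ collect the signs $\xi(X^{(i)}_{t'})$ at primed nodes. Let $Z$ be the rest of the data: the unprimed entries, and the block and offset within the half-block of each primed entry.

Let $\Lambda$ be the marginal density of the data, and $\Lambda'$ the density given $\pi(s)=t$, for a fixed pair $(s,t)$. Write $\Lambda_j$ and $\Lambda'_j$ for their multilinear parts of degree exactly $j$ in $y$.

**Lemma 6.** *We have $\Lambda_0=\Lambda_0'=1$. For $j\ge1$, both $\mathbb E_0\Lambda_j^2$ and $\mathbb E_0(\Lambda'_j)^2$ are at most $8(2jn\tau^2/q)^j$.*

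Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_r$ refer to the uniform law of $y$, with $Z$ held fixed.

**Lemma 7.** *If $F$ has degree at most $D$ in $y$, and $h$ has degree at most $j$ with $1\le j\le2D$, then*

$$|\langle h,F^2\rangle|\le(2e^2D/j)^{j/2}\,\|h\|_2\,\|F\|_2^2.$$

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $A_{st}=\mathbf 1\{\pi(s)=t\}$, and let $F_{st}$ be any statistics of coordinate degree at most $D$, where $D\ge1$. Then*

$$\mathbb E\sum_{s,t=1}^k(F_{st}-A_{st})^2\ \ge\ k\Big(1-C_0\frac{Dn\alpha^2}{L}\Big)-4.$$

For comparison, the zero estimator has error exactly $k$.

*Proof.* Put $\rho=Dn\tau^2/q\le8Dn\alpha^2/L$. We prove the bound $k(1-512e^2\rho)-4$, so we may assume $512e^2\rho\le1$. Define

$$\Gamma(Z)=\sum_{j=1}^{2D}(2e^2D/j)^{j/2}\|\Lambda_j\|_2.$$

Minkowski's inequality and Lemma 6 give

$$(\mathbb E_0\Gamma^2)^{1/2}\le\sqrt8\sum_{j\ge1}(4e^2\rho)^{j/2}\le4e\sqrt{8\rho}.$$

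Hence $\mathbb P_0(\Gamma>1/2)\le512e^2\rho$.

For each $(\pi,g)$, the density of the data averages to $1$ over $y$. Thus $Z$ is independent of $(\pi,g)$ and has the same law as under $\mathbb P_0$. Given $Z$, the statistic $F=F_{st}$ has degree at most $D$ in $y$. On the event $\Gamma\le1/2$, Lemma 7 gives $\langle\Lambda,F^2\rangle\ge\frac12\|F\|_2^2$. Writing $\Lambda'_{\le D}=\sum_{j\le D}\Lambda'_j$, on this event we obtain

$$\begin{aligned}\mathbb E[(F-A_{st})^2\mid Z]&=\frac1k-\frac2k\langle\Lambda',F\rangle+\langle\Lambda,F^2\rangle\\&\ge\frac1k-\frac2k\|\Lambda'_{\le D}\|_2\|F\|_2+\frac12\|F\|_2^2\\&\ge\frac1k-\frac2{k^2}\|\Lambda'_{\le D}\|_2^2.\end{aligned}$$

By Lemma 6, $\mathbb E_0\|\Lambda'_{\le D}\|_2^2\le1+8\sum_{j\ge1}(2\rho)^j\le2$. Integrate over $\{\Gamma\le1/2\}$ and sum over the $k^2$ pairs. ∎

**Remark 4.** A statistic of coordinate degree $D$ is a sum of $(np)^{O(D)}$ terms, and degree $D$ is commonly used as a proxy for that running time. Under this correspondence, Theorems 2 and 3 match Theorem 1 for every $m$. The correspondence is a heuristic, whereas Theorem 3 itself is unconditional.

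**Remark 5.** The bounds also apply to the loss $\|\hat\theta-\theta\|_2^2$ studied by Yuan, Li and Zhang. Choose $\alpha\le1$ as large as each argument allows. The two disjoint matchings in Theorem 2 force worst-case risk at least $c\min\{k,L/n\}$ for every estimator. For $k\ge16$, Theorem 3 forces risk at least $ck\min\{1,L/(Dn)\}$ at coordinate degree $D$. Their known-kernel bound on the squared error has order $k\ln p/n$.

### 5.2 All Polynomial-Time Estimators

A noisy 3-XOR equation on $N$ variables is a uniform triple $(i_1,i_2,i_3)\in\{1,\dots,N\}^3$, repetitions allowed, together with a sign $\zeta$. In the planted case, $\zeta$ has mean $\tau x_{i_1}x_{i_2}x_{i_3}$ for a uniform secret $x\in\{\pm1\}^N$. In the null case, $\zeta$ is uniform. Equations are independent given the secret.

The following conjecture goes back to Feige (2002) and Alekhnovich (2003). Bresler and Harbuzova (2026) discuss its variants.

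**Assumption 3.** Fix $\tau\in(0,1)$ and $\eta>0$. No randomized polynomial-time test distinguishes the two cases from $\lceil N^{3/2-\eta}\rceil$ equations with both error probabilities tending to zero.

**Theorem 4.** *Fix $\alpha\in(0,1]$ and $\eta\in(0,1/2)$. Under Assumption 3, no randomized polynomial-time estimator recovers $E$ with probability $3/4$ from $\lceil p^{1/2-\eta}\rceil$ samples, uniformly over $\mathcal M(p,p/2,p,\alpha)$ for all large even $p$.*

*Proof.* Suppose one does. Run it on $\lceil\ln p\rceil$ independent batches and return the most frequent answer. This succeeds with probability $1-o(1)$ using $n=O(p^{1/2-\eta}\ln p)$ samples.

Take $\lceil N^{3/2-\eta/2}\rceil$ equations with $\tau=\tanh\alpha$. Set $k=\lfloor N/2\rfloor$, $p=L=2k$ and $q=\lfloor L/4\rfloor$. Write $u_s=x_s$ for $s\le k$, and $g_a=x_{k+a}$ for $a\le q$.

For each $s\le k$, keep the first $n$ equations of the form $(s,k+a,k+b)$ with $1\le a,b\le q$. The expected number available has order $N^{1/2-\eta/2}$. By Chernoff's bound, there are enough for every $s$ with probability $1-o(1)$. The retained pairs $(a,b)$ are independent and uniform.

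Draw a uniform permutation $\pi$. Let the $i$-th equation kept for $s$ have pair $(a,b)$ and sign $\zeta$. Draw a fresh uniform sign $\xi$. Then draw $X_s^{(i)}$ uniformly from the half-block $(a,\xi)$, and $X^{(i)}_{\pi(s)'}$ uniformly from the half-block $(b,\xi\zeta)$. Declare the instance planted if the estimator returns $E_\pi$.

In the planted case, given the secret, these pairs are independent with densities $1+\tau u_s\phi_g$. The array is therefore exactly a sample from (2.1) with graph $E_\pi$, weights $\alpha u_s$ and kernel $\phi_g$. The test accepts with probability $1-o(1)$.

In the null case the array is uniform and independent of $\pi$, so the test accepts with probability at most $1/k!$. This contradicts Assumption 3. ∎

## 6 Conclusion

The logarithmic sample size for kernel graphical models survives an unknown kernel exactly up to complexity $L\asymp|E|\ln p$. Low-degree estimators lose it much earlier, and under Assumption 3 so do all polynomial-time estimators.

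Our constants depend on the degree, the ratio $\kappa$ of edge weights and the interaction strength $\gamma$, and we have not optimized them. The reduction gives exponent $1/2$, whereas the low-degree bound gives exponent $1$. Obtaining exponent $1$ from a standard hardness assumption remains open.

## Appendix A Proofs of Lemmas

### A.1 Proof of Lemma 1

For $j\ne j'$, draw an arc $j\to j'$ if $t_{j'}$ belongs to the node set of $Z_j$. All out-degrees are at most $bd$. Every subgraph of the underlying graph therefore has a vertex of degree at most $2bd$, and there is a proper coloring with $\chi=2bd+1$ colors.

Let $j$ belong to a color class $\mathcal C$. No other function in that class depends on $X_{t_j}$, and Hoeffding's lemma gives $\mathbb E_{t_j}e^{\lambda Z_j}\le e^{\lambda^2/2}$. Removing one factor at a time yields

$$\mathbb E\exp\Big\{\lambda\sum_{j\in\mathcal C}Z_j\Big\}\le e^{\lambda^2|\mathcal C|/2}.$$

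Hölder's inequality over the classes gives $\mathbb E\exp\{\lambda\sum_jZ_j\}\le e^{\chi m\lambda^2/2}$. Multiply over the $n$ samples and apply Chernoff's bound. ∎

### A.2 Proof of Lemma 2

We use Grothendieck's inequality in the following form. If $u_1,\dots,u_J$ lie in the unit ball of a real Hilbert space, their Gram matrix belongs to $K_G\operatorname{conv}\{\sigma\tilde\sigma^\top:\sigma,\tilde\sigma\in\{\pm1\}^J\}$, where $K_G<2$ (Krivine, 1979). Thus $\mathcal K\subseteq\operatorname{conv}\mathcal R$, where $\mathcal R$ consists of the at most $4^J$ step kernels $2\sigma\otimes\tilde\sigma$.

Fix a configuration. The first average in the lemma is affine in $\psi$, so it suffices to bound it on $\mathcal R$. In the second, replace $\operatorname{var}(\delta_s)$ by $\operatorname{cov}(\delta_s^\psi,\delta_s^{\psi'})$. This is affine in each of $\psi$ and $\psi'$, so it suffices to bound the average on $\mathcal R\times\mathcal R$.

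For these fixed kernels, every summand is bounded by $C$. By the Markov property, each depends on at most $3d$ nodes. Lemma 1 applies with distinguished node $s$ in the first average and $t(s)$ in the second. Indeed, a node equals $t(s)$ for at most $d$ values of $s$. The total failure probability is at most

$$4\,p^{C_\varepsilon m}\,16^J\exp\{-cnm\varepsilon^2\alpha^2\},$$

which is at most $1/(3p)$ when the constant in (4.1) is large enough. ∎

### A.3 Proof of Lemma 3

*Curvature.* The functions $h_s$ and $h_s^*$ are bounded by $d\kappa$. For $u\in[0,1]$, the density proportional to $\exp\{\alpha(h_s^*+u\delta_s)\}$ therefore lies in $[c,C]$. Taylor's formula gives

$$\ell_s(h_s)-\ell_s(h_s^*)=-\alpha(1-\mathbb E_s)\delta_s(X_s)+\alpha^2B_s,\qquad c\operatorname{var}(\delta_s)\le B_s\le C\operatorname{var}(\delta_s).\tag{A.1}$$

For $t\ne s$, write $\delta_s(x)=\Delta_{st}(x,X_t)+u(x)$, where $\Delta_{st}=v_{st}\psi-w_{st}\phi$ and the function $u$ does not involve $X_t$. By (2.2),

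$$\mathbb E_t\operatorname{var}(\delta_s)\ge c\int_0^1\operatorname{var}\big(\Delta_{st}(\cdot,y)+u\big)dy\ge c\|\Delta_{st}^\circ\|^2.\tag{A.2}$$

Put $I_s=-\alpha^{-2}\mathbb E\ell_s(h_s^*)$ and $I(S)=m^{-1}\sum_{s\in S}I_s$. An isolated node has $I_s=0$. Taking $h_s=0$ in (A.1) and (A.2) shows that every other node has $c\le I_s\le C$.

*A comparison fit.* Let $\bar\phi$ be the average of $\phi$ over products of cells. Averaging preserves positive semidefiniteness, so $\bar\phi\in\mathcal K$. Averaging in one variable changes $\phi$ by at most $L/J$ in $L_1$. Hence $\iint|\phi-\bar\phi|\le2L/J$ and $\|\phi-\bar\phi\|\le2\varepsilon$.

Round $w$ toward zero to obtain $v^0$ with entries in $\varepsilon\mathbb Z$. Let $h_s^0$ correspond to $(v^0,\bar\phi)$. By (A.1) and (2.2),

$$\mathbb E\ell_s(h_s^0)\le-\alpha^2I_s+C\alpha^2\varepsilon^2.$$

The $2p$ losses $\ell_s(h_s^*)$ and $\ell_s(h_s^0)$ are bounded by $C\alpha$. By Hoeffding's inequality and (4.1), their sample averages are all within $\varepsilon\alpha^2$ of their means, with probability at least $1-1/(3p)$. Work on this event and that of Lemma 2. For every $S$,

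$$\alpha^{-2}\mathcal L_n(S,v^0,\bar\phi)\le-I(S)+C\varepsilon.\tag{A.3}$$

For every $(S,v,\psi)$, combining (A.1), Lemma 2 and (A.2) gives

$$\alpha^{-2}\mathcal L_n(S,v,\psi)\ge-I(S)+\frac cm\sum_{s\in S_+}\|\Delta_{s,t(s)}^\circ\|^2-C\varepsilon.\tag{A.4}$$

*The minimizer.* Apply (A.4) to $(\hat S,\hat v,\hat\psi)$, and compare it with (A.3) in two ways.

- Taking $S$ to be $m$ non-isolated nodes gives $I(\hat S)\ge c-C\varepsilon$. Thus $|\hat S_+|\ge cm$ for small $\varepsilon$.
- Taking $S=\hat S$ gives $\sum_{s\in\hat S_+}\|\Delta_{s,t(s)}^\circ\|^2\le Cm\varepsilon$.

Some term of the last sum is therefore at most $C\varepsilon$. Dividing by $|w_{s,t(s)}|\ge1$, we find a scalar $\beta$ with

$$|\beta|\le\kappa,\qquad\|\phi^\circ-\beta\hat\psi^\circ\|\le C\sqrt\varepsilon.$$

*Quantization.* Since $\sum_j\lambda_j\le1$, we have $\sum_{j>r}\lambda_j^2\le1/r\le\varepsilon^2$. So $\hat\psi^\circ$ is within $\varepsilon$ of $z(x)^\top z(y)$ in $L_2$. Replacing $x$ and $y$ by fixed representatives of their $Q$-classes changes this inner product by at most $4\varepsilon$.

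Thus $\phi^\circ$ is within $C\sqrt\varepsilon+5\kappa\varepsilon$ of a function of $(Q(x),Q(y))$. The closest such function is $\phi_Q$. ∎

### A.4 Proof of Lemma 4

Let two laws $P,P'$ be at $\ell_1$ distance $\Delta$, and define conditional laws arbitrarily on null events. Then

$$\|P_{s|U}P_{tU}-P'_{s|U}P'_{tU}\|_1\le\|P_{tU}-P'_{tU}\|_1+\|P_{s|U}P'_U-P'_{sU}\|_1\le\Delta+2\Delta.$$

This proves the Lipschitz claim.

Write $\phi(x,y)=\phi^\circ(x,y)+\nu(x)+\nu(y)$, where $|\nu|\le2$. Define a law $\tilde{\mathbb P}$ by replacing $\phi^\circ$ with $\phi_Q$ on the at most $2d$ edges meeting $\{s,t\}$, keeping the terms $\nu$.

The change in the exponent is bounded by $C$. By (2.2), its expected absolute value under $\mathbb P$ is at most $C\alpha\sqrt\varepsilon$. Hence $\|\tilde{\mathbb P}-\mathbb P\|_1\le C\alpha\sqrt\varepsilon$. It suffices to show that, under $\tilde{\mathbb P}$, the functional $T$ vanishes on non-edges and is at least $c\alpha$ on edges.

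Let $\mu$ be the image of Lebesgue measure under $Q$, and regard $\phi_Q$ as a function of two labels. Under $\tilde{\mathbb P}$, given $X_{V\setminus\{s,t\}}$, the density of $(Y_s,Y_t)$ with respect to $\mu\otimes\mu$ has the form

$$\omega(y,y')=u(y)u'(y')e^{\theta_{st}\phi_Q(y,y')},\qquad c\le u,u'\le C.$$

The factors $u,u'$ depend on the conditioning only through $Y_{N_{st}}$. So $\omega$ is also the conditional density given $Y_U$. If $\theta_{st}=0$, it is a product and $T=0$.

Otherwise, let $\omega_0$ be the product of the marginals of $\omega$. Both densities are at least $c$. The kernel $\phi_Q$ is bounded by $4$ and is orthogonal to additive functions. For small $\varepsilon$, it has norm at least $\gamma/2$. Integrating against $\mu\otimes\mu$,

$$\int|\omega-\omega_0|\ge c\int|\ln\omega-\ln\omega_0|\ge\frac c4\Big|\int\phi_Q\,(\ln\omega-\ln\omega_0)\Big|=\frac c4|\theta_{st}|\,\|\phi_Q\|^2.$$

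Averaging over $Y_U$ gives $T\ge c\alpha$. ∎

### A.5 Proof of Lemma 5

If $\mathbb Ee^{uR}\le e^{\sigma^2u^2/2}$ for all $u$, then integrating over a Gaussian $u$ gives

$$\mathbb Ee^{\lambda R^2}\le(1-2\lambda\sigma^2)^{-1/2}\qquad\text{for }0\le2\lambda\sigma^2<1.$$

We compute the $\chi^2$ divergence from $\mathbb P_0$ using two independent draws from the prior.

In case (a), let $R=\int\varphi_g\varphi_{\tilde g}=g^\top\tilde g/q$, for which $\sigma^2=1/q$. Then

$$1+\chi^2=\mathbb E(1+\tau^2R^2)^{nk}\le(1-2nk\tau^2/q)^{-1/2}.$$

In case (b), let $R=q^{-2}\sum_{a,b}H_{ab}\tilde H_{ab}$, for which we may take $\sigma^2=2/q^2$. With independent uniform signs $u_1,\dots,u_k$,

$$1+\chi^2=\mathbb E\prod_{j=1}^k(1+u_j\tau^2R)^n\le\mathbb E\cosh^k(n\tau^2R)\le(1-2kn^2\tau^4/q^2)^{-1/2}.$$

In both cases $\chi^2\le(3/4)^{-1/2}-1<1/4$. The total variation distance is at most $\frac12\sqrt{\chi^2}<1/4$. ∎

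### A.6 Proof of Lemma 6

Expand the product of (4.2) over the $n$ samples. A term is indexed by sets $I_1,\dots,I_n\subseteq\{1,\dots,k\}$ and equals

$$\tau^j\prod_{i=1}^n\prod_{s\in I_i}\varphi_g(X_s^{(i)})\,\varphi_g(X^{(i)}_{\pi(s)'}),\qquad j=\sum_i|I_i|.$$

It is homogeneous of degree $j$ in $y$. In particular, $\Lambda_0=\Lambda'_0=1$.

Take an independent copy $(\tilde\pi,\tilde g)$, and put $R=g^\top\tilde g/q$. Since $\int\varphi_g=0$, terms from the two copies are orthogonal under $\mathbb P_0$ unless they use the same sets $I_i$ and $\pi(I_i)=\tilde\pi(I_i)$ for all $i$. In that case their inner product is $(\tau R)^{2j}$. Hence

$$\mathbb E_0\Lambda_j^2=\tau^{2j}\;\mathbb ER^{2j}\;\mathbb EM_j,$$

where $M_j$ counts $n$-tuples of sets of total size $j$ that are invariant under $\sigma=\pi^{-1}\tilde\pi$. Comparison with Gaussian moments gives $\mathbb ER^{2j}\le(2j-1)!!/q^j\le(j/q)^j$.

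Invariant sets are unions of cycles. Let $c_\ell$ be the number of $\ell$-cycles of $\sigma$. At $u=1/(2n)$,

$$\sum_jM_ju^j=\prod_\ell(1+u^\ell)^{nc_\ell}\le\prod_\ell(1+2^{1-\ell})^{c_\ell}.$$

For a uniform permutation, counting choices of disjoint cycles gives

$$\mathbb E\prod_\ell\binom{c_\ell}{r_\ell}\le\prod_\ell\frac1{\ell^{r_\ell}\,r_\ell!}.$$

By the binomial theorem, $\mathbb E\sum_jM_ju^j\le\exp\{\sum_\ell2^{1-\ell}/\ell\}=4$. Thus $\mathbb EM_j\le4(2n)^j$.

For $\Lambda'$, the permutation $\sigma$ fixes $s$ and is uniform on the other points. This contributes one more factor $(1+u)^n\le2$. Both bounds follow. ∎

### A.7 Proof of Lemma 7

For a polynomial $h$ of degree at most $j$ on the discrete cube and any $r\ge2$, hypercontractivity gives $\|h\|_r\le(r-1)^{j/2}\|h\|_2$ (O'Donnell, 2014, Theorem 9.21).

Take $r=1+2D/j\ge2$, so that $2r/(r-1)=2+j/D$. By Hölder's inequality,

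$$|\langle h,F^2\rangle|\le\|h\|_r\|F\|_{2+j/D}^2\le(2D/j)^{j/2}(1+j/D)^D\|h\|_2\|F\|_2^2.$$

Finally, $(1+j/D)^D\le e^j$. ∎
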